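# The Price of the Interval Gap: Tight Bandit Regret in Uniform Price Auctions with Separated Optimal Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder takes part in $T$ uniform price auctions of $K$ items against stochastic opposing bids, and observes only its allocation and the price. Potfer and Perchet (2025) give a regret bound of $\tilde O(K\sqrt T)$, up to instance-dependent terms, when the optimal bids are separated by a gap $\Delta>0$. We determine, up to logarithmic factors, what a known gap guarantees uniformly over instances, for all $K\ge3$, $T\ge2$ and $\Delta\le 1/(100K)$. If consecutive optimal bids also differ by at most $1/K$, the minimax regret is
$$\tilde\Theta\Big(K\min\Big\{\sqrt{T/\Delta},\ \ T^{4/7}(K\Delta)^{-1/7},\ \ T^{3/5}\Big\}\Big).$$
Without that restriction, the term $K\min\{\sqrt{KT},T^{3/5}\}$ must be added. In particular, a gap of the largest possible order $1/K$ does not restore the full-information rate, and evenly spread optimal bids lead to regret $\tilde\Theta(KT^{4/7})$ for all $T\le K^7$.

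## 1 Introduction

Uniform price auctions allocate electricity and government debt, and their participants bid repeatedly. A bidder that observes only its allocation and the price learns about the opposing bids only along its own demand curve. The shape of that curve therefore determines both its utility and its information.

Potfer and Perchet (2025) capture this with the *interval gap* $\Delta$, the smallest distance between consecutive optimal bids. When $\Delta>0$, an optimal bid leaves windows in which the opponents set the price, and their Theorem 4 recovers the full-information rate $\tilde O(K\sqrt T)$. That bound hides a term that depends on utility gaps, which $\Delta$ does not control. We ask how far it can be improved into a guarantee that depends only on $K$, $T$ and $\Delta$.

### 1.1 Related Work

Brânzei et al. (2023) proved an $\Omega(K\sqrt T)$ lower bound for learning to bid in uniform price auctions. Under bandit feedback, Potfer et al. (2024) obtained regret $\tilde O(K^{4/3}T^{2/3})$, even against adversarial bids. Both works represent bids as paths, as we do. Potfer, Wan and Gruet (2026) build a best-of-both-worlds algorithm on that representation. The stochastic model and the interval gap come from Potfer and Perchet (2025), the work closest to ours. We know of no earlier lower bound in terms of $\Delta$.

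Our lower bounds hide a bump among equally good actions, following Auer et al. (2002) and Kleinberg and Leighton (2003). Multiscale estimation under partial feedback appears in Cesa-Bianchi et al. (2017). We control the propagation of errors with the averaging weights of Jin et al. (2018).

### 1.2 Contribution

We consider the class $\mathcal S_\Delta$ of instances with interval gap at least $\Delta$, and its subclass $\mathcal E_\Delta$ in which consecutive optimal bids differ by at most $1/K$. Table 1 gives matching upper and lower bounds for both.

| Horizon | $\mathcal E_\Delta$ | $\mathcal S_\Delta$ |
|---|---|---|
| $T\le (K\Delta)^{-5}$ | $KT^{3/5}$ | same |
| $(K\Delta)^{-5}\le T\le K^2\Delta^{-5}$ | $K^{6/7}\Delta^{-1/7}T^{4/7}$ | add $K\min\{\sqrt{KT},T^{3/5}\}$ |
| $T\ge K^2\Delta^{-5}$ | $K\sqrt{T/\Delta}$ | same |

*Table 1: Minimax regret up to powers of $\log T$, for $K\ge3$ and known $\Delta\le1/(100K)$.*

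For long horizons, bandit feedback costs a factor $\Delta^{-1/2}\ge\sqrt K$ over the rate $K\sqrt T$. When $\Delta$ is of order $1/K$, the class $\mathcal E_\Delta$ describes optimal demand curves whose slope is bounded above and below. Its regret is $\tilde\Theta(K\min\{T^{4/7},\sqrt{KT}\})$, so the exponent $4/7$ governs auctions with many items.

**Remark 1.** With one choice of its parameter, our algorithm needs no gap and has regret $\tilde O(KT^{3/5})$. This contradicts the $\Omega(T^{2/3})$ bound stated in Theorem 3 of Potfer and Perchet (2025). The technical lemma behind that theorem bounds a $\chi^2$ integral by $6\epsilon^2$. The two densities involved are bounded and differ by $1$ on an interval of length $\epsilon$, so the integral is of order $\epsilon$.

### 1.3 Technical novelty and Challenges

For the lower bound, the windows of an optimal bid must be uninformative, and every informative bid must be costly. We start from a distribution under which all bids have the same utility and shape it into parallel ridges.

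For the upper bound, exploring one marginal distribution at a time loses powers of $K$. We instead estimate differences of CDF values, both along the played curve and across short detours. Many detours can be taken in one auction, and their total cost telescopes.

## 2 Models

**Repeated auction.** Let $K\ge3$ and $T\ge2$, and let $B$ be the set of non-increasing vectors in $[0,1]^K$. The bidder knows its marginal valuations $v\in B$. In each round it submits $b\in B$, and opposing bids $\beta\in B$ are drawn independently from an unknown distribution $\mathcal D$. Write $c_i=\beta_{K+1-i}$ and $G_i(y)=\mathbb P(c_i\le y)$, and set $c_0=b_{K+1}=0$.

**Allocation, pricing and feedback.** The bidder wins $x=\#\{i\in[K]:c_i\le b_i\}$ items. Each costs the first rejected bid, $p=\max(b_{x+1},c_x)$. The bidder observes only $(x,p)$.

**Regret.** Let $U(b)=\mathbb E\sum_{i\le x}(v_i-p)$. The regret is $R_T=T\max_B U-\mathbb E\sum_{t\le T}U(b^t)$. For a class $\mathcal C$ of instances $(v,\mathcal D)$, let $R_T^\star(\mathcal C)$ be the infimum over algorithms of $\sup_{\mathcal C}R_T$.

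**Interval gap.** Let $\mathcal I_k^\star$ be the smallest closed interval containing the $k$-th coordinate of every maximizer of $U$, with $\mathcal I^\star_{K+1}=\{0\}$.

- An instance belongs to $\mathcal S_\Delta$ if $\min\mathcal I_k^\star-\max\mathcal I^\star_{k+1}\ge\Delta$ for $2\le k\le K$.
- It belongs to $\mathcal E_\Delta$ if, in addition, every maximizer has $b_k-b_{k+1}\le1/K$ for $2\le k<K$.

Throughout, $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log T$.

The next lemma is a convenient form of Lemmas 1, 2 and 7 of Potfer and Perchet (2025).

**Lemma 1.** (i) The expected utility satisfies
$$U(b)=\sum_{i=1}^K(v_i-b_i)G_i(b_i)+\sum_{i=1}^K i\int_{b_{i+1}}^{b_i}G_i=\sum_{i=1}^K g_i(b_i),\tag{1}$$
where $g_i(y)=(v_i-y)G_i(y)+\int_0^y(iG_i-(i-1)G_{i-1})$. Consequently
$$dg_i=(v_i-y)\,dG_i+(i-1)(G_i-G_{i-1})\,dy.\tag{2}$$

(ii) Observing $(x,p)$ is equivalent to observing $\mathbb 1\{c_i\le y\}$ for all $i\in[K]$ and $y\in[b_{i+1},b_i]$.

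(iii) Some maximizer of $U$ has $b_1=v_1$ and $b\le v$.

Our rates are expressed through
$$V_\Delta=\min\{1/\Delta,\ T^{1/7}(K\Delta)^{-2/7},\ T^{1/5}\},\qquad V'=\min\{K,T^{1/5}\}.$$

## 3 Learning with separated optimal bids

### 3.1 Algorithm

The algorithm has a parameter $V\in[1,T^{1/5}]$. Set $\epsilon=\sqrt{V/T}$, so that $T\epsilon=V/\epsilon=\sqrt{TV}$.

**Lattice.** Let $n=\lceil1/\epsilon\rceil$, $h=\lceil K/n\rceil$ and $m=\lceil(K-1)/h\rceil$. Then $m,n\le2/\epsilon$ and $K/2\le mh\le2K$. Column $i\in\{0,\dots,m\}$ stands for the quantity $q_i=\min(1+ih,K)$. Row $j\in\{0,\dots,n\}$ stands for the price $y_j=(v_1-j/n)^+$. Define
$$Z(i,j)=\mathbb 1\{c_{q_i}\le y_j\},\qquad\Gamma=\mathbb EZ,\qquad W(i,j)=\frac1K\sum_{l\le q_i}(v_l-y_j).$$
Both $Z$ and $\Gamma$ are non-increasing in each coordinate.

A *path* goes from $(0,0)$ to $(m,n)$ by unit increasing steps. We identify it with the rows $f_1\le\dots\le f_m$ at which it enters the columns. Playing $f$ means bidding $b_1=v_1$ and $b_l=y_{f_i}$ for $q_{i-1}<l\le q_i$. By Lemma 1, this reveals $Z$ at every node of the path. The value of the path is
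$$\bar U(f)=\sum_{\text{steps }z\to z'\text{ of }f}(W(z')-W(z))\,\Gamma(z').$$

The *rounding* of a bid $b\le v$ with $b_1=v_1$ is the path $f_i=\lfloor n(v_1-b_{q_i})\rfloor$. Let $\mathcal A$ be the set of roundings of those bids whose differences $b_k-b_{k+1}$, $2\le k<K$, obey the bounds of the class considered.

The following *column procedure* estimates $\Gamma$ at the nodes where a path enters a column. A transposed copy, with rows and columns exchanged, handles the nodes where it enters a row. Let $L=\lceil\log_2T\rceil+4$.

**Levels.** Let $\bar\ell=\lfloor\log_2m\rfloor$, and draw $\zeta$ once, uniformly from $\{0,\dots,2^{\bar\ell}-1\}$. The *level* $\ell(a)$ of a column $a\in[m]$ is the largest $\ell\le\bar\ell$ such that $2^\ell$ divides $a+\zeta$. Its *parent* is $a^-=a-2^{\ell(a)}$. If $a^-\le0$, the parent is a dummy at which $Z$, $\Gamma$ and the estimate all equal $1$, with confidence width $0$. Set
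$$\omega_\ell=\frac{2^\ell}{mV},\qquad k_\ell=\max\{0,\lfloor\log_2(n\omega_\ell)\rfloor\},\qquad M_\ell=\lceil\omega_\ell/\epsilon^2\rceil.$$

**Cells and links.** A *$k$-cell* is a maximal set of rows with the same value of $\lceil j/2^k\rceil$. Suppose that $1\le k\le k_{\ell(a)}$ and that a $k$-cell $J$ splits into two $(k-1)$-cells with last rows $j'<j''$. Then $(a,k,J)$ is a *link* of scale $k$, with *mass* $\Gamma(a,j')-\Gamma(a,j'')$. A node $(a,j)$ *uses* this link if $j$ lies in the first of the two subcells.

Let $D(a,j,k)$ be the total mass of the links of scale at most $k$ that $(a,j)$ uses. By telescoping, $\Gamma(a,j)-D(a,j,k)$ is the value of $\Gamma(a,\cdot)$ at the last row of the $k$-cell of $j$.

**Probes.** A probe of a path $f$ proceeds as follows.

1. Draw $(\ell,k)$ uniformly from $\{0,\dots,L\}\times[L]$.
2. For each $k$-cell $J$, pick uniformly one level-$\ell$ column $a$ such that $(a,f_a)$ uses a link $(a,k,J)$, if there is one.
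3. If that link has fewer than $M_\ell$ samples, move every $f_i\in J$ with $i>a$ to the last row of $J$.
4. Play the resulting path, and record the sample $Z(a,j')-Z(a,j'')$ for each link treated in step 3.

Changes in different cells do not interfere, and the new path contains both endpoints of each sampled link.

**Estimates.** Let $\rho(N,S)=C_0L^2\sqrt{1+S}/N$ for a large absolute constant $C_0$. A link with $N\ge1$ samples of sum $S$ has estimate $S/N$ and width $\rho(N,S)$. An unsampled link has estimate $0$ and width $1$. Summing over links at the start of episode $t$ gives an estimate $\hat D_t(a,j,k)$ of width $d_t(a,j,k)$.

Each episode $s$ plays a target path $f^s$. It *visits* $(a,k,J)$ if $f^s_a$ lies in the $k$-cell $J$. For $0\le k\le k_{\ell(a)}$, the visit records
$$X=Z(a^-,f^s_{a^-})-Z(a,f^s_a)\in\{0,1\},$$
$$Y=\hat\Gamma_s(a^-,f^s_{a^-})-X-\hat D_s(a,f^s_a,k),\qquad H=e_s(a^-,f^s_{a^-})+d_s(a,f_a^s,k).$$
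Here $\hat\Gamma_s$ and $e_s$ are the estimates and widths at the start of episode $s$, defined recursively as follows. Suppose the $k$-cell of $j$ has had $N\ge1$ visits in column $a$ before episode $t$, with records $(X_u,Y_u,H_u)_{u\le N}$. Scale $k$ then proposes the estimate and width
$$\hat D_t(a,j,k)+\sum_u\alpha_N^uY_u,\qquad d_t(a,j,k)+\rho\Big(N,\sum_uX_u\Big)+\sum_u\alpha_N^uH_u,\tag{3}$$
where $\alpha_N^u=\frac{L+1}{L+u}\prod_{u<u'\le N}\big(1-\frac{L+1}{L+u'}\big)$. The pair $(\hat\Gamma_t(a,j),e_t(a,j))$ is the proposal of smallest width, the default pair $(0,1)$ included.

> **Algorithm 1.** In each episode $t=1,2,\dots$:
> 1. Choose $f^t\in\mathcal A$ maximizing $\sum_{z\to z'}\big[(W(z')-W(z))\hat\Gamma_t(z')+|W(z')-W(z)|\,e_t(z')\big]$. Use the column procedure for steps that enter a column and the transposed procedure for the others.
> 2. Play $f^t$ and record its visits in both procedures.
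> 3. Play one probe of $f^t$ for each procedure.

### 3.2 Regret guarantees

**Theorem 1.** Let $0<\Delta\le1/(100K)$. Algorithm 1 has regret $\tilde O(K\sqrt{TV})$ in each of the following cases:

- on $\mathcal E_\Delta$, with $V=V_\Delta$;
- on $\mathcal S_\Delta$, with $V=\max\{V_\Delta,V'\}$;
- on all instances, with $V=T^{1/5}$.

*Proof sketch.* The drops of $\Gamma$ along a path sum to at most one at each level. This keeps the cumulative confidence width at $\tilde O(\sqrt{TV})$. The gap limits how many bids a probe moves, and $V$ is chosen so that probing costs no more than this width. Appendix B has the full proof.

## 4 Lower bounds

**Theorem 2.** Let $0<\Delta\le1/(100K)$. Already for $v=(1,\dots,1)$,
$$R_T^\star(\mathcal E_\Delta)\gtrsim K\sqrt{TV_\Delta},\qquad R_T^\star(\mathcal S_\Delta)\gtrsim K\sqrt{T\max\{V_\Delta,V'\}}.$$

*Proof idea.* Consider $\Delta\asymp1/K$. We make $N$ parallel demand curves equally good, and then raise the CDFs by about $\epsilon$ near one of them. Playing a candidate curve costs $K\epsilon$ and yields information $\epsilon^2$. Playing between two curves costs $K/N$ and yields information $\epsilon^2N^2$. The second option is no better when $\epsilon N^3\lesssim1$. Together with $T\epsilon^2\asymp N$, this gives $N\asymp T^{1/7}$ and regret $KT^{4/7}$. Appendix C has the full proof.

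Theorems 1 and 2 give Table 1. They also limit any uniform version of the instance-dependent bound.

**Corollary 1.** No algorithm has regret $\tilde O(K\sqrt T)+\mathrm{poly}(K/\Delta)$ on $\mathcal E_\Delta$ for all $K$, $\Delta$ and $T$.

*Proof.* Take $\Delta=1/(100K)$, let $T$ be a large fixed power of $K$, and let $K\to\infty$. Theorem 2 gives regret $\gtrsim K^{3/2}\sqrt T$. ∎

## 5 Conclusion

For $K\ge3$ and $\Delta\le1/(100K)$, we have determined the regret that a known interval gap guarantees, up to logarithmic factors. The gap gives a $\sqrt T$ rate for long horizons, at a price of $\Delta^{-1/2}$, and the exponents $3/5$ and $4/7$ appear before that. Our algorithm is told $\Delta$ and the class, and we make no claim about its running time. Adapting to an unknown gap remains open.

# Appendix

Appendix A collects properties of the auction. Appendix B proves Theorem 1, and Appendix C proves Theorem 2.

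## A General simplifications

**Proof of Lemma 1.** Write $xp=xb_{x+1}+x(c_x-b_{x+1})^+$. The first term equals $\sum_i\mathbb 1\{c_i\le b_i\}(ib_{i+1}-(i-1)b_i)$. Since $c_i\in(b_{i+1},b_i]$ forces $x=i$, the second equals
$$\sum_i i\int_{b_{i+1}}^{b_i}\big(\mathbb 1\{c_i\le b_i\}-\mathbb 1\{c_i\le y\}\big)\,dy.$$
Adding the two terms and taking expectations gives (i).

For (ii), the indicators equal $1$ for $i<x$, equal $0$ for $i>x$, and equal $\mathbb 1\{p\le y\}$ for $i=x$. Conversely, they determine $x$ and $p$.

For (iii), equation (2) shows that $g_i$ is non-increasing on $[v_i,1]$ and that $g_1$ is non-decreasing on $[0,v_1]$. We may therefore restrict to the compact set $\{b\le v,\ b_1=v_1\}$, on which $U$ is upper semicontinuous. ∎

**Lemma 2.** Let $f^\star$ be the rounding of a maximizer as in Lemma 1(iii).

(i) Playing a path $f$ incurs regret at most $K(4/n+\bar U(f^\star)-\bar U(f))$.

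(ii) There are weights $\kappa(i,j)\ge0$ on the unit squares, of total at most $3$, such that $|\bar U(f)-\bar U(f')|$ is at most the weight of the squares between $f$ and $f'$.

*Proof.* (i) We round in two stages. First lower each bid $b_l$ with $q_{i-1}<l\le q_i$ to $b_{q_i}$. This does not raise the price, and it loses at most $h-1\le K/n$ items. Then raise the bids to the price grid. The price rises by at most $1/n$, and each newly won item costs at most its value plus $1/n$. The total loss is at most $2K/n$.

Next compare $U/K$, given by (1), with $\bar U$ on a path. A step $z\to z'$ of either kind contributes an error of at most $(\Gamma(z)-\Gamma(z'))/n$. These errors sum to at most $1/n$. Applying this to $f$ and $f^\star$ proves (i).

(ii) We have $|W(z')-W(z)|\le2/m$ on steps that enter a column, and $|W(z')-W(z)|\le1/n$ on the others. The two routes from $(i-1,j-1)$ to $(i,j)$ have the same total increment of $W$. Subtracting $\Gamma(i,j)$ from $\Gamma$ therefore shows that their values differ by at most
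$$\kappa(i,j):=\tfrac2m\big(\Gamma(i,j-1)-\Gamma(i,j)\big)+\tfrac1n\big(\Gamma(i-1,j)-\Gamma(i,j)\big).$$
The sum of $\kappa$ telescopes to at most $3$. Flipping one square at a time proves (ii). ∎

## B Regret upper bounds

Per-round regret is non-negative, so we may analyze $T$ full episodes. Let $r_k\ge0$ be the least integer with the following property: for every $f\in\mathcal A$ and every $k$-cell $J$, at most $r_k+1$ of $f_1,\dots,f_m$ lie in $J$ minus its last row.

**Lemma 3.** In each case of Theorem 1, if $1\le k\le k_\ell$, then
$$r_k\lesssim V2^\ell\qquad\text{and}\qquad r_k\lesssim mV^2\epsilon.\tag{4}$$
The transposed statement also holds.

*Proof.* The hypothesis means $2\le2^k\le n\omega_\ell$.

If $V=T^{1/5}$, then $V^2\epsilon=1$ and $n\le2V^2$. Hence $r_k\le m\le n2^\ell/(2V)\le V2^\ell$, which gives (4). The transposed argument is identical. From now on $V<T^{1/5}$, so $V^2\epsilon<1$. Since $V\ge V_\Delta$, either $V\ge1/\Delta$ or $V^3\epsilon K\Delta\ge1$.

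*Columns.* Two bids rounded into the same $k$-cell differ by less than $2^k/n\le\omega_\ell\le1/V$. If $V\ge1/\Delta$, this gives $r_k=0$. Otherwise, since all blocks but the last contain $h$ items,
$$r_k\le1+\frac{\omega_\ell}{h\Delta}\le1+\frac{2^{\ell+1}}{VK\Delta}\le1+2^{\ell+1}V^2\epsilon.$$
As $2^\ell\le m$, it remains to check that $mV^2\epsilon\gtrsim1$. If $h=1$, then $m\ge K/2$ and $V^2\epsilon\ge1/(VK\Delta)>1/K$. If $h>1$, then $h\le2K/n$, so $m\ge n/4\ge1/(4\epsilon)$.

*Rows.* Here $\omega_\ell=2^\ell/(nV)$ and $2\le2^k\le m\omega_\ell$, which forces $V<K$. Only the class $\mathcal E_\Delta$ remains, and $V<1/\Delta$ gives $V^3\epsilon\ge1$. The cell $\{0\}$ contributes nothing. For a cell of columns $\{i_1,\dots,i_2\}$ with $i_1\ge1$, the number of rows entered in columns $i_1,\dots,i_2-1$ is
$$f_{i_2}-f_{i_1}\le1+n2^kh/K\le1+2n\omega_\ell.$$
Thus $r_k\le2^{\ell+1}/V\le2n/V\le2nV^2\epsilon$. ∎

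The next three lemmas use only (4), $m,n\le2/\epsilon$, monotonicity and Lemma 2(ii). They therefore hold for both procedures.

**Lemma 4 (cost of probes).** If $\tilde f^t$ is the probe of $f^t$, then $\mathbb E\sum_t|\bar U(f^t)-\bar U(\tilde f^t)|=\tilde O(\sqrt{TV})$.

*Proof.* Sampling a link $(a,k,J)$ flips only squares $(i,j)$ with $a<i\le a+r_k$ and $j\in J$. The link is sampled at most $M_{\ell(a)}$ times. Links exist only at levels with $\omega_\ell\ge2/n\ge\epsilon$, where $M_\ell\le2\omega_\ell/\epsilon^2$. Since $\mathbb P(\ell(a)=\ell)\le2^{-\ell}$, the expected cost of a pair $(\ell,k)$ is at most
$$2^{-\ell}M_\ell\sum_a\ \sum_{a<i\le a+r_k}\ \sum_j\kappa(i,j)\le\frac{6r_k}{mV\epsilon^2}\lesssim\frac V\epsilon.$$
There are $O(L^2)$ pairs. ∎

We use two published facts.

- Jin et al. (2018, Section 4 and Lemma 4.1): $\sum_{u\le N}\alpha_N^u=1$, $\ \alpha_N^u\le2L/N$, and $\sum_{N\ge u}\alpha_N^u=1+1/L$.
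- Freedman (1975): for a martingale started at $0$ with increments bounded by $1$, the probability that it has absolute value at least $s$ and predictable quadratic variation at most $\sigma^2$ is at most $2\exp(-s^2/(2\sigma^2+2s))$.

**Lemma 5 (confidence).** There is an event $\mathcal G$ of probability at least $1-1/T$ on which every estimate is within its width of the true value. On $\mathcal G$, every sequence $X_u$ of link samples or visit records, with conditional means $\mu_u$, satisfies
$$\rho\Big(N,\sum_{u\le N}X_u\Big)=\tilde O\Big(\frac1N\Big(1+\sum_{u\le N}\mu_u\Big)^{1/2}\Big).\tag{5}$$

*Proof.* There are $\mathrm{poly}(T)$ sequences. Apply Freedman's inequality to each of them, for each $N\le T$ and each dyadic variance bound, with the weights $w_u=1$ and $w_u=N\alpha_N^u/(2L)$. A union bound gives
$$\Big|\sum_{u\le N}w_u(X_u-\mu_u)\Big|\lesssim\Big(L\sum_{u\le N}\mu_u\Big)^{1/2}+L.$$
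The first choice of weights shows that $L+\sum X_u$ and $L+\sum\mu_u$ agree up to a constant factor. This gives (5). It also shows that, for large $C_0$, $\rho$ bounds the deviation of both the plain and the weighted averages. In particular, the link widths are valid.

If we replace $\hat\Gamma_s$, $X$ and $\hat D_s$ in the definition of $Y$ by $\Gamma$, the conditional mean of $X$ and $D$, we obtain the value of $\Gamma(a,\cdot)$ at the last row of the visited cell. The validity of (3) follows by the triangle inequality and induction on $t$. ∎

**Lemma 6 (sum of widths).** Let $E_a=\sum_te_t(a,f_a^t)$. Then $\mathbb E\big[\mathbb 1_{\mathcal G}\sum_aE_a\big]=\tilde O(m\sqrt{TV})$.

*Proof.* Condition on $\zeta$, and fix a column $a$ of level $\ell$.

*A partition of the rows.* For each row $j$, let $k(j)$ be the largest $k\le k_\ell$ such that $\Gamma(a,\cdot)$ varies by at most $\omega_\ell$ on the $k$-cell of $j$. The value $k=0$ always qualifies. The selected cells partition the rows. At most $4/\omega_\ell$ of them have scale $k_\ell$. Each of the others is a subcell of a cell one scale higher whose variation exceeds $\omega_\ell$, and each scale has at most $1/\omega_\ell$ such cells. The partition thus has $O(L/\omega_\ell)$ cells.

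*A recursion.* Bound $e_t(a,f^t_a)$ by $1$ at the first visit to each selected cell, and by the width (3) at scale $k(f_a^t)$ afterwards. Each record $H_u$ receives total weight at most $1+1/L$. Put
$$\mu_{t,a}=\Gamma(a^-,f^t_{a^-})-\Gamma(a,f^t_a),\qquad \Lambda_a=\sum_td_t(a,f^t_a,k(f^t_a)).$$
Sum (5) over the visits to each cell, and apply Cauchy–Schwarz over the cells. On $\mathcal G$ this gives
$$E_a\le(1+\tfrac1L)E_{a^-}+3\Lambda_a+\tilde O\Big(n+\Big(\frac1{\omega_\ell}\sum_t\mu_{t,a}\Big)^{1/2}\Big).\tag{6}$$

*The link widths.* By (5) and the inequality $\sqrt{\mu/N}\le\epsilon+\mu/(\epsilon N)$, a link of mass $\mu$ with $N\ge0$ samples has width
$$\tilde O\Big(\epsilon+\frac{1+\mu/\epsilon}{N+1}\Big)$$
on $\mathcal G$. The links appearing in $\Lambda_a$ lie inside selected cells, so they have $\mu\le\omega_\ell$. Their width is therefore $\tilde O(\epsilon)$ once $N=M_\ell$.

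Now suppose that the target uses a link with $N<M_\ell$. At most $1+r_k/2^\ell\lesssim V$ columns compete in step 2 of the probe, so the link is sampled with conditional probability $\gtrsim1/(L^2V)$. The sum of $1/(N+1)$ over the episodes in which it is sampled is $O(L)$. The expected sum over the episodes in which it is used with $N<M_\ell$ is thus $\tilde O(V)$.

At each scale, column $a$ has at most $n$ links, of total mass at most $1$. Hence
$$\mathbb E[\mathbb 1_{\mathcal G}\Lambda_a\mid\zeta]=\tilde O\big(T\epsilon+V(n+1/\epsilon)\big)=\tilde O(\sqrt{TV}).$$

*Summing over columns.* Levels increase strictly from child to parent until they reach $\bar\ell$, and at most two columns have level $\bar\ell$. Each chain of ancestors therefore has length at most $L$, and a level-$\ell$ column has at most $2^{\ell+1}$ descendants, itself included. When we unroll (6), the terms of such a column are multiplied by at most $2^{\ell+1}(1+1/L)^L\lesssim2^\ell$.

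There are at most $2m/2^\ell$ columns of level $\ell$, so their terms $\Lambda_a$ and $n$ contribute $\tilde O(m\sqrt{TV})$ in expectation. Their intervals $(a^-,a]$ are disjoint, so $\sum_{a:\ell(a)=\ell}\mu_{t,a}\le1$ for each $t$. By Cauchy–Schwarz,
$$2^\ell\sum_{a:\ell(a)=\ell}\Big(\frac1{\omega_\ell}\sum_t\mu_{t,a}\Big)^{1/2}\le2^\ell\Big(\frac{2m}{2^\ell}\cdot\frac T{\omega_\ell}\Big)^{1/2}=m\sqrt{2TV}.$$
Summing over the levels completes the proof. ∎

**Proof of Theorem 1.** We have $f^\star\in\mathcal A$. When Lemma 5 holds for both procedures, optimism gives
$$\bar U(f^\star)-\bar U(f^t)\le2\sum_{\text{steps }z\to z'\text{ of }f^t}|W(z')-W(z)|\,e_t(z').$$
Summed over $t$, the steps that enter columns contribute at most $\frac4m\sum_aE_a$, and the other steps contribute at most the transposed quantity. Lemma 6 bounds both by $\tilde O(\sqrt{TV})$ in expectation.

Each episode incurs the loss of its target three times, plus the probe costs of Lemma 4. Discretization adds $O(KT/n)=O(K\sqrt{TV})$ by Lemma 2, and the failure event adds $O(K)$. ∎

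## C Regret lower bounds

Throughout this appendix $v=(1,\dots,1)$, and notation is local to each construction. Any CDFs $G_1\ge\dots\ge G_K$ on $[0,1]$ define an instance: apply their quantile functions to one uniform random variable.

In all our instances $G_1\equiv1$. The feedback of a bid $b$ then has the following law:

- $(x,p)=(i,y)$ with measure $dG_i(y)$, for $y\in(b_{i+1},b_i]$;
- $(x,p)=(i-1,b_i)$ with probability $G_{i-1}(b_i)-G_i(b_i)$, for $2\le i\le K$;
- $(x,p)=(K,0)$ with probability $G_K(0)$.

### C.1 Technical lemma

Given instances $0,1,\dots,N$, let $\mathrm{KL}_\nu(b)$ be the divergence $\mathrm{KL}(P_0\|P_\nu)$ between the feedback laws of $b$ under instances $0$ and $\nu$.

**Lemma 7.** Let $N\ge2$ and $\gamma>0$. Let $Q,s_1,\dots,s_N$ be non-negative functions on $B$ with $\sum_\nu s_\nu\le1$. Suppose that for every $b$:

(a) under each instance $\nu\ge1$, $\ \max U-U(b)\ge Q(b)+\gamma(1-s_\nu(b))$;

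(b) $\sum_\nu\mathrm{KL}_\nu(b)\le\frac N{16T}(1+Q(b)/\gamma)$.

Then every algorithm has regret at least $\gamma T/4$ on some instance $\nu\ge1$.

*Proof.* We bound the average regret over $\nu$, so we may assume that the algorithm is deterministic. Let $\tau$ be the largest $t\le T$ with $\sum_{u\le t}Q(b^u)\le\gamma T$. Whether $t\le\tau$ is decided before the feedback of round $t$. By the chain rule and (b), the divergences of the histories stopped at $\tau$ sum to at most $N/8$.

Let $X_\nu=\frac1T\sum_{t\le\tau}s_\nu(b^t)$. Pinsker's and Jensen's inequalities give $\frac1N\sum_\nu\mathbb E_\nu X_\nu\le\frac1N+\frac14\le\frac34$. By (a), the cumulative loss under $\nu$ exceeds $\gamma T$ if $\tau<T$, and is at least $\gamma T(1-X_\nu)$ if $\tau=T$. ∎

### C.2 Lower bound for $\mathcal E_\Delta$

**Parameters.** For a small absolute constant $c>0$, set
$$N=\Big\lfloor\frac{V_\Delta}{128}\Big\rfloor+2,\quad w=\frac1{4N},\quad d=\max\Big\{\Delta,\frac w{16K}\Big\},\quad\lambda=\frac{10^{-4}w}{Kd},\quad\epsilon=c\sqrt{\frac NT}.$$
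Then $w\le1/8$, $Kd\le1/100$, $d\le w/16$ and $w/100\le\lambda\le0.0016$. Since $N\le3V_\Delta$,
$$\epsilon N^2\lesssim c\qquad\text{and}\qquad\epsilon Kd/w^3\lesssim c.\tag{7}$$
We take $c$ small enough that $\epsilon\le w/200\le\lambda/2$.

Let $t_i=(i-1)/K$, $\psi_i=t_i^2(K-i)/K$ and $M_i=i\psi_i$, with $M_0=0$. Then
$$M_1=M_K=0,\qquad|\psi_i-\psi_{i-1}|\le2/K,\qquad|M_i-M_{i-1}|\le3t_i,\qquad\sum_i\psi_i\asymp K.$$
Define $\eta_1=0$ and $(i-1)(\eta_i-\eta_{i-1})=-\lambda(M_i-M_{i-1})$, so that $|\eta_i-\eta_{i-1}|\le3\lambda/K$.

Let $\delta(\xi)$ be the distance from $\xi$ to $w\mathbb Z$. For $\nu\in[N]$, let $\theta_\nu=\frac14+(\nu-1)w\in w\mathbb Z$. Let $\phi_\nu$ equal $1$ within distance $w/4$ of $\theta_\nu$, equal $0$ beyond distance $3w/8$, and be linear in between. Set $\phi_0=0$.

**The hard instances.** For $y\in[0,\frac12]$, instance $\nu$ has
$$G_i(y)=\Big[1-\frac{t_i}2(1-y)\Big]+\frac{t_i}8\Big(\frac w2-\delta(y+di)\Big)+\eta_i+\epsilon\psi_i\phi_\nu(y+di).\tag{8}$$
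The remaining mass is placed at $1$. On $[0,\frac12]$ we have $G_1=1$, $G_K(0)\ge\frac12-3\lambda>0$, and
$$G_i'\ge t_i\big(\tfrac12-\tfrac18-\tfrac1{25}\big)\ge\tfrac{t_i}4,$$
$$K(G_{i-1}-G_i)\ge\tfrac14-\tfrac w{16}-\tfrac{Kd}8-3\lambda-2\epsilon-\tfrac{Kd}{25}\ge\tfrac18.$$
These are therefore valid instances.

By (2), $g_1$ is constant and $g_i$ is strictly decreasing on $[\frac12,1]$ for $i\ge2$. By Lemma 1(ii), the feedback of a bid is a function of the feedback of the same bid capped at $\frac12$. It thus suffices to check Lemma 7 for $b_1\le\frac12$, and to extend $Q$ and $s_\nu$ by capping.

**The utility.** Formula (1) is linear in the CDFs, so we treat the four terms of (8) separately. Write $\xi_i=b_i+di$ and $\delta_i=\delta(\xi_i)$.

The first term makes (2) vanish, and so contributes a constant.

The second term contributes a constant minus $\sum_ia_i(b_i)$, where, with $\xi=y+di$,
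$$a_i'(y)=\frac{t_i}8\Big[(1-y)\delta'(\xi)+\delta(\xi)-\frac w2+(i-2)\big(\delta(\xi)-\delta(\xi-d)\big)\Big].$$
As $\xi$ runs between consecutive points of $w\mathbb Z$, the four terms in the bracket integrate to $w^2/4$, $w^2/4$, $-w^2/2$ and $0$. We can therefore choose $a_i$, defined on all of $\mathbb R$, to vanish whenever $\xi\in w\mathbb Z$. For $y\le\frac12+\frac w2$, the bracket has the sign of $\delta'$ and magnitude at least $\frac7{16}-\frac w2-Kd\ge\frac14$. Integrating from the nearest zero gives $a_i(b_i)\ge t_i\delta_i/32$.

The third term contributes, up to a constant,
$$-\lambda\sum_i(M_i-M_{i-1})b_i=-\lambda\sum_{i<K}M_i(b_i-b_{i+1}).$$

By (1), the fourth term contributes at most
$$\epsilon\sum_i\psi_i(1-b_i)\phi_\nu(\xi_i)+\epsilon\sum_{i<K}M_i(b_i-b_{i+1}).$$
Equality holds at the *ridge* $r^\nu_i=\theta_\nu-di$.

Now define
$$A=\sum_it_i\delta_i,\qquad\gamma=\frac\epsilon2\sum_i\psi_i,\qquad s_\nu(b)=\frac{\sum_i\psi_i\mathbb 1\{|\xi_i-\theta_\nu|<w/2\}}{\sum_i\psi_i}.$$
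The quantity $(1-r_i^\nu)-(1-b_i)\phi_\nu(\xi_i)$ is at least $-\delta_i$ if $|\xi_i-\theta_\nu|<w/2$, and at least $\frac12$ otherwise. Hence, under instance $\nu\ge1$,
$$U(r^\nu)-U(b)\ge\big(\tfrac1{32}-\epsilon\big)A+(\lambda-\epsilon)\sum_{i<K}M_i(\xi_i-\xi_{i+1})+\gamma(1-s_\nu).\tag{9}$$

**Condition (a).** Let $\sigma(\xi)=\frac43\int_0^\xi\mathbb 1\{\delta\ge w/8\}$, and put $\sigma_i=\sigma(\xi_i)$ and $S=\sum_{i<K}M_i|\sigma_i-\sigma_{i+1}|$.

The function $\xi-\sigma(\xi)$ is $1$-Lipschitz and vanishes on $w\mathbb Z$, so $|\xi_i-\sigma_i|\le\delta_i$. Moreover $\xi_{i+1}\le\xi_i+d$, and $\sigma$ is constant on $[\xi_i,\xi_i+d]$ unless $\delta_i\ge w/16$. Thus $(\sigma_{i+1}-\sigma_i)^+\le\frac{64d}{3w}\delta_i$. Summation by parts and $M_i\le Kt_i$ give
$$\sum_{i<K}M_i(\xi_i-\xi_{i+1})=S-2\sum_{i<K}M_i(\sigma_{i+1}-\sigma_i)^++\sum_i(M_i-M_{i-1})(\xi_i-\sigma_i)\ \ge\ S-\Big(\frac{43Kd}w+3\Big)A.$$
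We have $\epsilon+\lambda(43Kd/w+3)\le0.01<1/64$. So (9) yields
$$U(r^\nu)-U(b)\ge Q(b)+\gamma(1-s_\nu(b)),\qquad\text{where }Q=\frac A{64}+\frac{\lambda S}2.$$
This proves (a).

It also shows that $r^\nu$ is optimal, and that every maximizer has $A=S=0$ and $s_\nu=1$. These conditions force $b_i=r_i^\nu$ for all $i\ge2$. Since $\Delta\le d\le1/K$ and $r_K^\nu\ge\Delta$, instance $\nu$ belongs to $\mathcal E_\Delta$.

**Condition (b).** We bound each divergence by the $\chi^2$ divergence, using the lower bounds on $G_i'$ and $G_{i-1}-G_i$. The value $G_K(0)$ does not depend on $\nu$.

First consider prices set by the opponents. The functions $\phi'_\nu$ have disjoint supports inside $\{\delta\ge w/4\}$. The part of $[\xi_{i+1}-d,\xi_i]$ in that set has length at most $|\sigma_i-\sigma_{i+1}|+8d\delta_{i+1}/w$. For $2\le i<K$ we also have $\psi_i^2/t_i\le\min\{M_i/K,t_{i+1}\}$. These outcomes therefore contribute
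$$\lesssim\frac{\epsilon^2}{w^2}\Big(\frac SK+\frac dwA\Big)\lesssim\frac{\epsilon^2d}{w^3}Q$$
to $\sum_\nu\mathrm{KL}_\nu(b)$.

Next consider the outcome $(i-1,b_i)$. Its probability changes by $\epsilon\big(\psi_{i-1}\phi_\nu(\xi_i-d)-\psi_i\phi_\nu(\xi_i)\big)$. This is nonzero for at most one $\nu$, and its magnitude is at most
$$\frac{2\epsilon}K+\frac{8\epsilon\psi_id}w\mathbb 1\{\delta_i\ge w/8\}.$$
These outcomes contribute $\lesssim\epsilon^2+\epsilon^2Kd^2A/w^3$ in total.

Using $Kd\le1$, (7) and $\gamma\le\epsilon K$, we obtain
$$\sum_\nu\mathrm{KL}_\nu(b)\lesssim\epsilon^2\Big(1+\frac d{w^3}Q\Big)\lesssim\frac{c^2N}T\Big(1+\frac Q\gamma\Big).$$
So (b) holds for small $c$. Lemma 7 gives regret at least $\gamma T/4\gtrsim K\sqrt{TV_\Delta}$. ∎

### C.3 Lower bound for $\mathcal S_\Delta$

Since $\mathcal E_\Delta\subset\mathcal S_\Delta$ and $V_\Delta\ge1$, it remains to prove the bound $K\sqrt{TV'}$ for $K\ge8$. This time we hide the quantity at which the optimal bid jumps.

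**The hard instances.** Set
$$N=\max\{2,\lfloor\min(K/4,T^{1/5})\rfloor\},\qquad \ell=\Big\lfloor\frac K{4N}\Big\rfloor\ge\frac K{8N},\qquad\epsilon=c\sqrt{\frac NT}.$$
Then $\epsilon N^2\lesssim c$, and we take $c$ small enough that $\epsilon\le1/(32N)$.

Let $i_\nu=\lfloor K/2\rfloor+(2\nu-1)\ell$ and $I_\nu=(i_\nu-\ell,i_\nu+\ell]$. These blocks are disjoint subsets of $(\lfloor K/2\rfloor,K]$, where $t_i=(i-1)/K\ge\frac13$. Put $h_i^\nu=\epsilon(1-|i-i_\nu|/\ell)^+$, $h_i^0=0$ and $J=[\frac12,\frac{11}{16})$. Instance $\nu$ has
$$G_i(y)=1-t_iq(y)+h_i^\nu\mathbb 1_J(y),\qquad q(y)=\begin{cases}1-y,&y\le\frac14,\\ \frac34,&\frac14<y<\frac12,\\ \frac12,&y\in J,\\ 0,&y\ge\frac{11}{16}.\end{cases}$$
Every perturbed atom, at $\frac12$ or $\frac{11}{16}$, has mass at least $\frac1{12}$. On $J$ we have $G_{i-1}-G_i\ge\frac1{2K}-\frac\epsilon\ell\ge\frac1{4K}$. The instances are therefore valid.

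**Condition (a).** Under instance $0$ we have $g_i=1-t_i-t_i\chi$, where $\chi(y)=(1-y)q(y)+2\int_0^yq-1$. The function $\chi$ is non-negative, vanishes on $[0,\frac14]\cup[\frac{11}{16},1]$, and is at least $\frac1{16}$ on $J$.

Let $\Phi(b)=\#\{i>\lfloor K/2\rfloor:b_i\in J\}$ and $D(y)=\#\{i:b_i>y\}$. Let $s_\nu(b)$ be the fraction of $y\in J$ with $D(y)\in I_\nu$. The product $ih_i^\nu$ is largest at $i=i_\nu$. By (1), the perturbation therefore adds at most $\epsilon\Phi+\epsilon i_\nu|J|s_\nu$ to the utility. Consider the bid
$$r_i^\nu=\frac{11}{16}+\frac{i_\nu-i}{100K}\quad(i\le i_\nu),\qquad r_i^\nu=\frac{K+1-i}{100K}\quad(i>i_\nu).$$
It has $\chi(r_i^\nu)=0$ for all $i$, and it gains exactly $\epsilon i_\nu|J|$. Hence $r^\nu$ is optimal, and (a) holds with $Q=\Phi/96$ and $\gamma=\epsilon K/16$.

**Condition (b).** Each endpoint of $J$ lies in at most one window $(b_{i+1},b_i]$, so the perturbed atoms contribute $\lesssim\epsilon^2$ to $\sum_\nu\mathrm{KL}_\nu(b)$. The probability of the outcome $(i-1,b_i)$ changes only if $b_i\in J$ and $i\in I_\nu$, and then by $\epsilon/\ell$. Thus
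$$\sum_\nu\mathrm{KL}_\nu(b)\lesssim\epsilon^2\Big(1+\frac{N^2}KQ\Big)\lesssim\frac{c^2N}T\Big(1+\frac Q\gamma\Big).$$
For small $c$, Lemma 7 gives regret $\gtrsim K\sqrt{TV'}$ on some instance $\nu\ge1$.

**Making the optimum unique.** Membership in $\mathcal S_\Delta$ concerns all maximizers, so we must break ties. Let $Y$ be a pure birth process on $[0,1)$ with $Y(0)=1$. For $2\le i\le K$, it jumps from $i-1$ to $i$ at rate $2(i-1)/(1-y)$ while $y<r_i^\nu$, and at rate $0$ afterwards. Let $c_i$ be the time at which it reaches $i$, or $1$ if it never does.

For this distribution and $i\ge2$, equation (2) gives
$$g_i'(y)=\operatorname{sign}(r_i^\nu-y)\,(i-1)\,\mathbb P(Y(y)=i-1),$$
and the probability is positive on $(0,1)$. Each such $g_i$ is therefore uniquely maximized at $r_i^\nu$.

Mix this distribution into instance $\nu$ with any positive weight. Every maximizer of the mixture agrees with $r^\nu$ in coordinates $2,\dots,K$, so the mixture belongs to $\mathcal S_\Delta$. For a fixed algorithm and horizon, the regret is continuous in the mixing weight. Letting the weight tend to $0$ completes the proof of Theorem 2. ∎
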